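\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Direct Derivation of Single-Level Parametric Statistics in the Unitary Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Fredholm determinant formulas of Smolyarenko and Simons for the intra-level velocity correlation function and the distribution of level shifts. The calculation is done at the band center of the Gaussian unitary ensemble with a Gaussian perturbation, and needs neither many-point correlation functions nor a regularization. The formulas then pass to every smooth family with the universal parametric correlations and bounded mean-square density and velocity (the velocity formula after smoothing in the parameter). We also prove the shift formula for fixed finite-rank perturbations of the Gaussian ensemble.
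\end{abstract}

\maketitle

On the scale of the mean level spacing, the spectra of disordered and chaotic quantum systems are described by random matrix theory~\cite{mehta}. The same is expected of their response to an external parameter. Measure energy in level spacings, and scale the parameter $x$ so that the velocities $\dot\epsilon_i=\partial_x\epsilon_i$ have unit mean square. Simons and Altshuler~\cite{SA} argued that the statistics of the curves $\epsilon_1(x)\le\epsilon_2(x)\le\cdots$ then depend, for a generic perturbation, only on the symmetry class.

Much of the work since Dyson~\cite{Dyson} concerns correlations of the density of states at different values of $x$. In the unitary class these are determinants~\cite{EM,SMS}. They do not record which level has moved where. That information is carried by quantities such as
\[
c(x)=\langle\dot\epsilon_i(0)\dot\epsilon_i(x)\rangle,\qquad
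p(\omega,x)=\langle\delta(\epsilon_i(x)-\epsilon_i(0)-\omega)\rangle .
\]

Smolyarenko and Simons~\cite{SS,SSlong} expressed both through a Fredholm determinant on $[-1,1]$. They start from the many-point parametric correlation functions and resum an inclusion--exclusion series by a fermionic integral. This gives a $2\times2$ matrix kernel on two half-lines, which must be regularized and then reduced to a scalar kernel. Determinants of the same kind occur for one-dimensional quantum gases. There they are derived by summing form factors~\cite{KS}, or by Wick's theorem followed again by the reduction of a regularized matrix kernel~\cite{ZCG}.

The purpose of this letter is to reach the result without these intermediate objects. At finite $N$, the generating function of the difference of two level counts is a single $N\times N$ determinant. The weights of the two counts cancel unless a one-particle trajectory passes between the two thresholds. What survives is absolutely integrable, so the limit $N\to\infty$ follows by dominated convergence, and the kernel comes from one elementary integral.

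Let $H_0,H_1$ be independent $N\times N$ Hermitian matrices with the weight $\exp(-\tr H^2/2\sigma^2)$, and put
\begin{equation}\label{model}
H(x)=H_0\cos(x/\sigma)+H_1\sin(x/\sigma),\qquad \sigma=\sqrt N/\pi .
\end{equation}
This is $H_0+XH_1$, rescaled to be stationary in $x$. The mean spacing at the band center tends to one. Since $H(x)$ and $\sigma\dot H(x)$ are independent copies of $H_0$, the velocities at a given $x$ are independent standard Gaussians, independent of $H(x)$. As in Ref.~\cite{SS}, we select a level by its energy and allow an integer offset $q$ between the labels:
\begin{equation}\label{defs}
\begin{Bmatrix}p_q^N\\ c_q^N\end{Bmatrix}(\alpha,\beta;x)=
\Big\langle\sum_i\begin{Bmatrix}1\\ \dot\epsilon_i(0)\dot\epsilon_{i+q}(x)\end{Bmatrix}
\delta(\alpha-\epsilon_i(0))\,\delta(\beta-\epsilon_{i+q}(x))\Big\rangle .
\end{equation}
The sum runs over $1\le i,i+q\le N$. With $z_\pm=1+e^{\pm i\phi}$, define
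\begin{subequations}\label{kernel}
\begin{align}
Z(\omega,x;\phi)&=\det\nolimits_{[-1,1]}(1-\mathcal K),\qquad
\mathcal K(\lambda,\mu)=\frac{\sqrt{\mathcal D(\lambda)}\sqrt{\mathcal D(\mu)}}{4\pi i}\,
\frac{F(\lambda)-F(\mu)}{\lambda-\mu},\\
F(\lambda)&=\frac{z_++z_-}{\pi i}\;\mathrm{p.v.}\!\int_{-\infty}^\infty
\frac{\mathcal D^{-1}(\mu)}{\mu-\lambda}\,d\mu-(z_+-z_-)\mathcal D^{-1}(\lambda),\label{F}\\
\mathcal D(\lambda)&=\exp(i\pi\omega\lambda+\pi^2x^2\lambda^2/2),\label{D}
\end{align}
\end{subequations}
where $\sqrt{\mathcal D}$ is a continuous branch.

\medskip\noindent\textbf{Theorem.} \emph{In the ensemble \eqref{model}, fix $x>0$ and $q$. As $N\to\infty$, the integrals of $p_q^N$ and $c_q^N$ over any bounded rectangle converge to those of the following functions of $\omega=\beta-\alpha$:}
\begin{equation}\label{main}
\begin{Bmatrix}p_q\\ c_q\end{Bmatrix}(\omega,x)=(-1)^q\int_0^{2\pi}\frac{d\phi}{2\pi}\,
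\frac{e^{-iq\phi}}{z_+z_-}\begin{Bmatrix}-\partial_\omega^2\\ -\partial_x^2\end{Bmatrix}Z(\omega,x;\phi).
\end{equation}
\emph{The integrands are regular at $\phi=\pi$. Moreover, $\int p_q\,d\omega=1$ and $\int|c_q|\,d\omega\le1$.}
\medskip

The main formulas of Ref.~\cite{SS} are the case $q=0$:
\[
p(\omega,x)=p_0(\omega,x),\qquad c(x)=\int_{-\infty}^\infty c_0(\omega,x)\,d\omega .
\]
By the last sentence of the theorem, this $c(x)$ is also the mean of $\dot\epsilon_i(0)\dot\epsilon_i(x)$ over the levels lying in $[-L,L]$ at both parameter values, in the limit $N\to\infty$ followed by $L\to\infty$.

Three remarks precede the derivation. The first two are proved after the theorem.

(i) \emph{Universality.} Consider any sequence of random, continuously differentiable Hermitian families, and let $\mathcal N_L(x)$ be the number of levels in $[-L,L]$. Assume that for all $x_1<x_2$ the two unlabeled spectra converge jointly in law to the same local limit as those of \eqref{model}. Assume also that, uniformly in $N$, $x$ and $L\ge1$,
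\begin{equation}\label{moments}
\langle\mathcal N_L^2\rangle\le CL^2,\qquad
\Big\langle\sum_{|\epsilon_i|\le L}\dot\epsilon_i^2\Big\rangle\le CL .
\end{equation}
Then \eqref{main} holds with $x=x_2-x_1$. For $c_q$ the convergence is after integration against a smooth test function of compact support in $x_1<x_2$. The first assumption is the universality of the many-point functions, which Ref.~\cite{SS} also takes as its input; we do not establish it for any further ensemble. The second bounds the mean squares of the density and of the velocity that sets the scale of $x$.

(ii) \emph{Finite rank.} Let $V$ be a fixed Hermitian matrix with non-zero eigenvalues $Nv_1,\dots,Nv_\rho$, where $\rho$ and the $v_a$ do not depend on $N$. For the pair $H_0$, $H_0+V$, the formula for $p_q$ holds as a distribution in $\omega$, with \eqref{D} replaced by $e^{i\pi\omega\lambda}\prod_a(1-i\pi\lambda v_a)$.

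(iii) \emph{Sources.} The formulas, their finite-rank version, and the use of level counts and a $\phi$ integral to identify a level are due to Refs.~\cite{SS,SSlong}. Obtaining generating functions directly from Andr\'eief's identity follows Tracy and Widom~\cite{TW}. Its two-time form, Eq.~\eqref{finite} below, is a ``path-integral'' determinant in the sense of Refs.~\cite{PS,BCR}. Phases attached to crossing trajectories are familiar from the hard-point gas~\cite{Jepsen}. The window average used for (i) is borrowed from work on the current in Dyson's model~\cite{Spohn,OS}.

\medskip
We begin by removing the labels. Let $n(\alpha,x)=\sum_i\theta(\alpha-\epsilon_i(x))$, with $\theta(0)=1$, and write
\[
n=n(\alpha,x_1),\qquad n'=n(\beta,x_2),\qquad Q=n'-n,\qquad G_N=\tfrac12\langle|Q-q|\rangle .
\]
The levels are ordered, so $\epsilon_i(x_1)\le\alpha$ means $i\le n$. Hence, for $q\ge0$,
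\begin{equation}\label{count}
\sum_i\theta(\alpha-\epsilon_i(x_1))\,\theta(\beta-\epsilon_{i+q}(x_2))
=\min\{n,\max(n'-q,0)\}=\tfrac12\big(n+|n'-q|-|Q-q|\big).
\end{equation}
For $q<0$ the last expression holds with $n+|n'-q|$ replaced by $|n+q|+n'$. In either case only $|Q-q|$ involves both spectra. Mixed derivatives therefore give
\begin{equation}\label{mixed}
p_q^N=-\partial_\alpha\partial_\beta G_N,\qquad
c_q^N=-\partial_{x_1}\partial_{x_2}G_N=\partial_x^2G_N ,
\end{equation}
the last step by stationarity. These identities are understood after integration over a rectangle in $(\alpha,\beta)$. The integrated step functions are Lipschitz and $|\dot\epsilon_i|\le(\|H_0\|+\|H_1\|)/\sigma$, which justifies differentiating in $x_1$ and $x_2$ under the average.

It is thus enough to find $Z_N=\langle\zeta^Q\rangle$ at $x_1=0$, $x_2=x$. Put $r=\cos(x/\sigma)$ and $s=\sigma\sin(x/\sigma)$, with $N$ large enough that $0<x/\sigma<\pi/2$. The matrices $A=H(0)$ and $B=H(x)$ have the joint weight $\exp[-\tr(A^2-2rAB+B^2)/2s^2]$. Call their eigenvalues $u_i$ and $w_j$, and let $\Delta$ denote the Vandermonde determinant. The Harish-Chandra--Itzykson--Zuber formula~\cite{IZ} states that $\int dU\,e^{t\tr AUBU^\dagger}\propto\det[e^{tu_iw_j}]/\Delta(u)\Delta(w)$. The eigenvalue density is therefore proportional to $\Delta(u)\Delta(w)\det[e^{-(u_i^2-2ru_iw_j+w_j^2)/2s^2}]$.

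Let $\psi_m$ be the orthonormal Hermite functions, each a polynomial of degree $m$ times $\eta(u)=e^{-u^2/4\sigma^2}$. Row operations put the density in the form
\begin{equation}\label{density}
\frac1{N!^2}\det[f_l(u_i)]\,\det[T(u_i,w_j)]\,\det[g_m(w_j)],\qquad
\iint f_l(u)T(u,w)g_m(w)\,du\,dw=\delta_{lm},
\end{equation}
where $0\le l,m<N$, $f_l=\psi_l$, $g_m=r^{-m}\psi_m$, and
\begin{equation}\label{mehler}
T(u,w)=\frac1{\sqrt{2\pi}\,s}\exp\Big[-\frac{r(w-u)^2}{2s^2}-\frac{(1-r)^2(u^2+w^2)}{4s^2}\Big]
=\sum_{m\ge0}r^m\psi_m(u)\psi_m(w).
\end{equation}
The last equality is Mehler's formula, and it gives the orthogonality in \eqref{density}.

Now $\zeta^Q=\prod_i\zeta^{-\theta(\alpha-u_i)}\prod_j\zeta^{\theta(\beta-w_j)}$. Apply Andr\'eief's identity, $\int\det[a_l(u_i)]\det[b_m(u_i)]\,d^Nu=N!\det[\int a_lb_m]$, once in $u$ and once in $w$. At $\zeta=1$ it confirms the normalization of \eqref{density}, and in general it gives
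\begin{equation}\label{finite}
Z_N=\det\Big[\delta_{lm}+\iint f_lRg_m\Big],\qquad
R(u,w)=T(u,w)\big[\zeta^{\theta(\beta-w)-\theta(\alpha-u)}-1\big].
\end{equation}
This is where the cancellation occurs. The bracket in $R$ vanishes when $u$ and $w$ are both below their thresholds, and also when both are above. \emph{At fixed $w-u=\omega+y$ it is supported on a $u$-interval of length $|y|$.} Since $T$ decays rapidly in $w-u$, the function $R$ is integrable over the whole plane, uniformly in $N$.

Expand \eqref{finite} in principal minors, write each minor as a sum over permutations, and sum over the indices under the integrals. With $S(w,u)=\sum_mg_m(w)f_m(u)$, the result is
\begin{equation}\label{series}
\det\Big[\delta_{lm}+\iint f_lRg_m\Big]=\sum_{k\ge0}\frac1{k!}\int
\det[S(w_i,u_j)]_{i,j=1}^k\prod_{j=1}^kR(u_j,w_j)\,du_j\,dw_j .
\end{equation}
The same calculation applies when the index ranges over $[-1,1]$ and $f,g$ are bounded; the left side is then a Fredholm determinant. By Hadamard's inequality the $k$th term is at most $k^{k/2}(\|R\|_1\|S\|_\infty)^k/k!$ in modulus. We may therefore pass to the limit in \eqref{series} whenever $R$ converges in $L^1$ and $S$ converges pointwise and boundedly.

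Both conditions are easy to check. Since $r\to1$ and $s\to x$, Eq.~\eqref{mehler} gives $|T|\le Ce^{-(w-u)^2/C}$ and
\[
T(u,w)\to\nu(w-u),\qquad \nu(t)=\frac{e^{-t^2/2x^2}}{\sqrt{2\pi}\,x},\qquad
\hat\nu(\lambda)\equiv\int\nu(t)e^{i\pi\lambda t}\,dt=e^{-\pi^2x^2\lambda^2/2}.
\]
So $R$ converges in $L^1$. For $S$, let $K_m(w,u)=\sum_{l<m}\psi_l(w)\psi_l(u)$. The ladder relation $2\sigma\psi_l'=\sqrt l\,\psi_{l-1}-\sqrt{l+1}\,\psi_{l+1}$ shows that the derivative of $K_m(u,u)$ telescopes to $-(\sqrt m/\sigma)\psi_{m-1}\psi_m$. Thus $K_m(u,u)\le\sqrt m/\sigma$, and $|S|\le\pi r^{-N}\le C$ by the Cauchy--Schwarz inequality. The classical sine-kernel limit~\cite{mehta,AGZ} states that $K_m(w,u)\to\sin[\pi\lambda(w-u)]/\pi(w-u)$ when $\sqrt{m/N}\to\lambda\in(0,1]$. In the same limit $r^{-m}\to1/\hat\nu(\lambda)$. Summing by parts, passing to the limit, and integrating by parts, we find
\begin{equation}\label{Slimit}
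S=r^{-N}K_N-\sum_{m=1}^N(r^{-m}-r^{1-m})K_m\;\longrightarrow\;
\int_{-1}^1\frac{e^{i\pi\lambda(w-u)}}{2\hat\nu(\lambda)}\,d\lambda .
\end{equation}

The limiting series is translation invariant, so we may take $\alpha=0$ and $\beta=\omega$. Read \eqref{series} from right to left, with $f_\lambda(u)=e^{-i\pi\lambda u}$ and $g_\mu(w)=e^{i\pi\mu w}/2\hat\nu(\mu)$. It shows that $\lim Z_N$ is a Fredholm determinant on $[-1,1]$, whose kernel we now evaluate.

Set $\zeta=-e^{i\phi}$ and $w=u+\omega+y$. For $y>0$ the bracket in \eqref{finite} equals $\zeta^{-1}-1=-z_-$ on $-y<u\le0$. For $y<0$ it equals $\zeta-1=-z_+$ on $0<u\le-y$. Put $\kappa(y)=(z_++z_-)\sgn y-(z_+-z_-)$, which is $2z_-$ in the first case and $-2z_+$ in the second. Since $\mathcal D(\mu)=e^{i\pi\omega\mu}/\hat\nu(\mu)$,
\begin{align}
\iint f_\lambda Rg_\mu
&=-\frac{\mathcal D(\mu)}4\int dy\,\nu(\omega+y)\kappa(y)\,e^{i\pi\mu y}\int_{-y}^0e^{i\pi(\mu-\lambda)u}\,du\nonumber\\
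&=-\frac{\mathcal D(\mu)}{4\pi i}\,\frac{F(\lambda)-F(\mu)}{\lambda-\mu},\qquad
F(\lambda)=\int\nu(\omega+y)\kappa(y)e^{i\pi\lambda y}\,dy. \label{evaluate}
\end{align}
This $F$ is the function \eqref{F}, because
\[
\int\nu(\omega+y)e^{i\pi\lambda y}\,dy=\mathcal D^{-1}(\lambda),\qquad
\sgn(y)\,e^{i\pi\lambda y}=\frac1{\pi i}\;\mathrm{p.v.}\!\int\frac{e^{i\pi\mu y}}{\mu-\lambda}\,d\mu .
\]
The symmetric truncations of the last integral are uniformly bounded, so the order of integration may be exchanged. Conjugation by $\sqrt{\mathcal D}$ turns \eqref{evaluate} into $-\mathcal K$. We have proved that $Z_N\to Z$.

It remains to insert this limit in \eqref{mixed}. The bounds on $T$ and $S$ persist, for large $N$, on compact subsets of the complex sector $|\arg x|<\pi/4$. Indeed, there $r/s^2\sim x^{-2}$ and $(1-r)^2/s^2\sim x^2/4\sigma^4$ have positive real parts, and $r^{-m}$ is bounded for $m\le N$. So the determinant \eqref{finite} is analytic in $x$ and uniformly bounded for $\frac12\le|\zeta|\le2$ and bounded $\alpha,\beta$. By Cauchy's estimate its coefficient of $\zeta^j$ is $O(2^{-|j|})$. Writing $Z=\sum_jP_j\zeta^j$, we obtain
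\[
G_N\to G(\omega,x)=\tfrac12\sum_j|j-q|P_j .
\]
By Vitali's theorem, $\partial_x^2G_N\to\partial_x^2G$ as well, boundedly on rectangles. Equation~\eqref{mixed} now gives the asserted convergence, with $p_q=\partial_\omega^2G$ and $c_q=\partial_x^2G$. The sum for $G$ can be differentiated termwise, since \eqref{evaluate} makes $Z$ analytic in $(\omega,x,\phi)$.

As $z_+z_-=|1-\zeta|^2$, the normalization of the Fej\'er kernel reads
\begin{equation}\label{fejer}
\frac{|j-q|}2=\int_0^{2\pi}\frac{d\phi}{2\pi}\,\frac{1-\operatorname{Re}\zeta^{j-q}}{z_+z_-}.
\end{equation}
Write $S(w-u)$ for the limit \eqref{Slimit}, so that $\int\nu S=1$. The terms $k=0,1$ of \eqref{series} give
\begin{equation}\label{mean}
Z=1+(\zeta-1)\Big[\omega-\int t\,\nu(t)S(t)\,dt\Big]+O\big((\zeta-1)^2\big).
\end{equation}
The integral vanishes because $\nu$ and $S$ are even. Hence $\partial_\omega^2Z$ and $\partial_x^2Z$ have a double zero at $\zeta=1$, and the integrands in \eqref{main} are regular. Multiply \eqref{fejer} by $\partial_\omega^2P_j$ or $\partial_x^2P_j$ and sum over $j$. This gives \eqref{main}, since the imaginary parts of the integrands there are odd in $\phi$.

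For the last assertion, note that $p_q^N$ and $c_q^N$ have total variation at most $\langle\mathcal N_L\rangle\to2L$ on $[-L,L]^2$. For $c_q^N$ this is the Cauchy--Schwarz inequality. Thus $\int_{-2L}^{2L}(1-|\omega|/2L)|c_q|\,d\omega\le1$, and likewise for $p_q$. Letting $L\to\infty$ gives $\int|c_q|\,d\omega\le1$ and $\int p_q\,d\omega\le1$. On the other hand, \eqref{mean} and Jensen's inequality give $G\ge|\omega-q|/2$. The slope of the convex function $G$ therefore increases by at least one, so $\int p_q\,d\omega=1$. This completes the proof of the theorem.

\medskip
To prove remark (i), we recover $Q$ from the unlabeled spectra. For $L>\max(1,|\alpha|,|\beta|)$ let
\[
Y_L=\frac1{2L}\int_{-L}^L[n(y,x_2)-n(y,x_1)]\,dy
=-\frac1{2L}\int_{x_1}^{x_2}dx\sum_{|\epsilon_i(x)|<L}\dot\epsilon_i(x).
\]
The difference $Q-Y_L$ is a sum of bounded, piecewise continuous functions of the levels in $[-L,L]$. It therefore has the same limiting law in the given ensemble as in \eqref{model}. For fixed $L$ it is bounded in mean square, so $\langle|Q-Y_L-q|\rangle$ has the same limit too. To obtain $G_N\to G$, it suffices to show in both ensembles that $\langle|Y_L|\rangle\to0$ when $N\to\infty$ and then $L\to\infty$.

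In \eqref{model} the velocities at each $x$ are independent, and so $\langle Y_L^2\rangle\le\pi(x_2-x_1)^2/2L$. Since $Q$ is an integer, $Y_L$ and $Q-Y_L$ are equally far from $\mathbb Z$. The distance of $Y_L$ from $\mathbb Z$ thus tends to zero in probability in the given ensemble as well. There, \eqref{moments} and H\"older's inequality give $\|Y_L\|_{4/3}\le C|x_2-x_1|$. Cut $[x_1,x_2]$ into $k$ equal steps. Outside an event of probability $O(k\cdot k^{-4/3})$, each step contributes less than $\frac12$ in modulus to $Y_L$. That modulus is then the distance of the contribution from $\mathbb Z$, which tends to zero in probability. As $k$ is arbitrary, $Y_L\to0$ in probability, and the $L^{4/3}$ bound gives convergence in mean. The same bounds make $G_N$ locally bounded in $(\alpha,\beta,x_1,x_2)$. The identity \eqref{count} holds for any family, and its mixed derivatives now give (i).

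\medskip
For remark (ii) we first follow Ref.~\cite{SSlong} and replace $V$ by $\Gamma v\Gamma^\dagger$. Here $v=\operatorname{diag}(v_a)$, and $\Gamma$ is an $N\times\rho$ matrix of independent standard complex Gaussians. It is known~\cite{FR} that one such rank-one term moves ordered eigenvalues $u$ to $w$ with density $\det[\nu_a(w_j-u_i)]\Delta(w)/\Delta(u)$, where $\nu_a$ is the density of $v_a$ times a unit exponential variable. By Andr\'eief's identity the $\rho$ steps compose to the same form, with $\nu=\nu_1*\cdots*\nu_\rho$ and $1/\hat\nu(\lambda)=\prod_a(1-i\pi\lambda v_a)$.

Let $\mathsf D=\prod_a(1-v_a\partial_w)$. Integration by parts gives $\int\nu(w-u)\,\mathsf Dh(w)\,dw=h(u)$ for smooth $h$ with polynomially bounded derivatives. So \eqref{density} and \eqref{finite} hold with $T=\nu(w-u)$, $f_l=\eta\psi_l$ and $g_m=\mathsf D(\psi_m/\eta)$. If $h$ vanishes near the segment joining $\alpha$ and $\beta$, the same identity gives
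\[
\int R(u,w)\,\mathsf Dh(w)\,dw=\big[\zeta^{\theta(\beta-u)-\theta(\alpha-u)}-1\big]h(u)=0 .
\]
Without changing \eqref{finite}, we may therefore insert under $\mathsf D$ a smooth function $\chi$ of compact support that equals one near this segment. Then $S=\eta(u)\,\mathsf D[\chi(w)K_N(w,u)/\eta(w)]$. The ladder relation bounds each $w$-derivative of $K_N$ uniformly in $N$, so these derivatives converge along with $K_N$. Hence $S$ converges pointwise and boundedly. The limiting determinant has $g_\mu=\frac12\mathsf D(\chi e^{i\pi\mu w})$, and removing $\chi$ in the same way leaves $e^{i\pi\mu w}/2\hat\nu(\mu)$. Equation~\eqref{evaluate} then applies unchanged.

To return to fixed $V$, use the unitary invariance of $H_0$ to take $V=NUvU^\dagger$ with $U=\Gamma(\Gamma^\dagger\Gamma)^{-1/2}$. Since $\Gamma^\dagger\Gamma/N\to1$, for each $\delta>0$ we have $\Gamma(v-\delta)\Gamma^\dagger\le V\le\Gamma(v+\delta)\Gamma^\dagger$ with probability tending to one. Level counts are monotone in the matrix and $Z$ is continuous in the non-zero $v_a$, so $Q$ has the same limiting law for fixed $V$. Also, $|Q|$ is at most $\rho$ plus the number of levels of $H_0$ between $\alpha$ and $\beta$, and so is bounded in mean square. Thus $G_N\to G$. The integral in \eqref{mean} need no longer vanish, but it is independent of $\omega$. Equations \eqref{mixed} and \eqref{fejer} therefore give $p_q$ as before.

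We note in closing that the reduction \eqref{mixed} to the single function $\langle|Q-q|\rangle$ is available in every symmetry class. The evaluation of that function rests on the product form \eqref{density}, for which the unitary symmetry was needed.

\end{document}
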